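# Sharp Tolerance Thresholds for the Menon–Baras Welfare Optimization Algorithm on Fixed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In the learning algorithm of Menon and Baras, a content agent ignores a neighbor's discontent with probability $\epsilon^{\beta_1}$ and tolerates a change in its own payoff with probability $\epsilon^{\beta_2}$. Their technical report asserts convergence to welfare minimizing actions for all constants $\beta_1,\beta_2>0$. This assertion fails in a $2\times2$ game. We ask how much tolerance a given network can afford, keeping the original conditions on experimentation and annealing and normalizing payoffs to $(0,1]$.

Fix action-independent interaction and communication graphs, with strongly connected union and at least one interaction edge. We define a combinatorial index $\nu\in\{1,2,\dots,\infty\}$ of the pair and prove that the algorithm optimizes every system on these graphs if and only if $\beta_1+\beta_2\ge1$ and $\beta_2\ge1/\nu$. Every value of $\nu$ occurs. We characterize the networks with $\nu=1$; they include all those whose communication graph omits an edge of the transitive closure of the interaction graph. On each of them, the worst-case ratio of limiting to optimal welfare is exactly $\max\{1,1/\beta_2\}$.

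## 1 Introduction

Payoff-based learning lets a group of agents optimize a sum of utilities that none of them can model. In the rule of Marden, Young and Pao [2], a discontent agent searches at random and becomes content with a probability that is exponential in its payoff. These probabilities multiply across agents, so the joint action that is easiest to accept has optimal welfare. Annealing schedules for this rule are given in [3].

Menon and Baras [1] let the agents broadcast their moods. They replace the interdependence assumption of [2] by strong connectivity of the union of an interaction graph $\mathcal G_I$ and a communication graph $\mathcal G_c$. Their algorithm has two new exponents, $\beta_1$ and $\beta_2$, which govern how rarely a content agent disregards a signal arriving through $\mathcal G_c$ or $\mathcal G_I$. These are presented as free tuning parameters that act, informally, as weights on the two graphs.

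The exponents in fact determine what is optimized. An agent can accept a favorable payoff and then tolerate an unfavorable one while the others finish searching. The calculation in [1, Lemma 4.3] omits this possibility, and [1, Theorem 1] is false as stated. Three questions follow:

- What does the algorithm select for given $\beta_1,\beta_2$?
- For which $\beta_1,\beta_2$ is it correct on a given pair of graphs?
- Can additional communication make up for insensitivity to payoffs?

The contributions of this paper, for payoffs in $(0,1]$ and under the hypotheses of [1], are:

1. a formula for the selected actions, which shows that $\beta_2\ge1$ restores the guarantee of [1], even for action-dependent graphs;
2. for every fixed network with an interaction edge, the exact set of parameters for which the algorithm is correct on all payoffs;
3. a proof that, for $\beta_1\ge1$, the critical values of $\beta_2$ on such networks are precisely $1,\frac12,\frac13,\dots$ and $0$, with a simple graph test for the value $1$.

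The question does not arise in [2], where an agent whose payoff changes must accept the new payoff afresh. Recent work on one-bit feedback [4, 5] quotes the guarantee of Menon and Baras and develops different, explore-then-commit algorithms. The closest study of parameter effects known to us is by Shah and Marden [6]. They show that one player who deviates from the rule of [2] can change the weights in the welfare function. Here all agents follow the same rule, and the threshold is set by the network.

Our proofs use Young's resistance trees [7] and follow [1] in identifying the recurrence classes. The main step splices actions played at different times into one joint action. The obstructions to splicing resemble the zigzag paths of Netzer and Xu [8] in distributed checkpointing. Averaging over level sets of a distance is borrowed from the duality between paths and cuts (see [9]).

Section 2 gives the model and states the results. Section 3 identifies the limit of the algorithm, and Section 4 proves the network results. Section 5 contains the $2\times2$ counterexample and consequences for design. Statements about [1] refer to the technical report, with $\beta_1,\beta_2$ constant.

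### Notation

The set of agents is $V=\{1,\dots,N\}$. The joint action and mood vector at time $t$ are $a_t$ and $m_t$, with components $(a_t)_i$ and $(m_t)_i$. The constant mood vectors are $\mathbf 0$ and $\mathbf 1$. Time intervals consist of integers, graphs are directed and have no loops, and $1/\infty=0$.

## 2 Problem Statement and Main Results

### 2.1 The Multi-agent Formulation

#### 2.1.1 Agent Model

Agent $i$ has a finite action set $\mathcal A_i$ with at least two elements. After playing $b$, it must choose from a set $\mathcal A_i(b)\subseteq\mathcal A_i$.

**Assumption 1.** For all $i$ and $b$, we have $b\in\mathcal A_i(b)$, and every action in $\mathcal A_i$ can be reached from $b$ by admissible moves.

Let $\mathcal A=\prod_i\mathcal A_i$. The payoffs $u_i:\mathcal A\to(0,1]$ are costs, as in [1]. The welfare $W=\sum_iu_i$ has minimum $W^*$ and set of minimizers $\mathcal A^*$. For payoffs in $(0,U]$, replace $\epsilon$ by $\epsilon^U$ below; all thresholds on $\beta_1,\beta_2$ are then multiplied by $U$.

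#### 2.1.2 Interaction Model

The graph $\mathcal G_I(a)$ contains $(k,i)$ if $u_i(b,a_{-k})\ne u_i(a)$ for some $b\in\mathcal A_k$. The graph $\mathcal G_c(a)$ contains $(k,i)$ if $i$ receives the broadcast of $k$ when $a$ is played.

A *network* is a pair $(\mathcal G_I,\mathcal G_c)$ of graphs on $V$ such that their union is strongly connected and $\mathcal G_I$ has at least one edge. A *system on the network* is any agent model as above with $\mathcal G_I(a)=\mathcal G_I$ and $\mathcal G_c(a)=\mathcal G_c$ for all $a$. For a network, put

$$I(i)=\{i\}\cup\{k:(k,i)\in\mathcal G_I\},\qquad H(i)=\{i\}\cup\{k:(k,i)\in\mathcal G_c\}.$$

Thus $u_i$ depends only on the actions of $I(i)$, and $i$ knows the moods of $H(i)$. For $J\subseteq V$, let

$$\Gamma(J)=\{i:H(i)\cap J\ne\emptyset\}.$$

### 2.2 The Decentralized Algorithm

We restate the algorithm of [1] and name its events. Mood $1$ is *content* and mood $0$ is *discontent*. Initially $m_0=\mathbf 0$. Given constants $c,\beta_1,\beta_2>0$, agent $i$ acts as follows at time $t\ge1$.

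**Step 1.** A discontent agent sets $\tilde m_i=0$. A content agent with no discontent in-neighbor in $\mathcal G_c(a_{t-1})$ sets $\tilde m_i=1$. Any other agent *ignores* its messages and sets $\tilde m_i=1$ with probability $\epsilon_t^{\beta_1}$, and otherwise sets $\tilde m_i=0$.

**Step 2.** If $\tilde m_i=0$, the agent *redraws*: it picks an admissible action uniformly. If $\tilde m_i=1$, it repeats its action, except that with probability $\epsilon_t^c$ it *experiments* with a uniformly chosen different admissible action.

**Step 3.** It measures $u_i(a_t)$.

**Step 4.** It updates its mood.

1. If $\tilde m_i=1$ and its action and payoff are the same as at time $t-1$, it stays content.
2. If $\tilde m_i=1$ and either has changed, it *tolerates* the change and stays content with probability $\epsilon_t^{\beta_2}$. Otherwise it becomes discontent.
3. If $\tilde m_i=0$, it *accepts* and is content with probability $\epsilon_t^{u_i(a_t)}$. Otherwise it is discontent.

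**Step 5.** It broadcasts its mood.

The remaining hypotheses are those of [1, Theorem 1].

**Assumption 2.** The graph $\mathcal G_c(a)\cup\mathcal G_I(a)$ is strongly connected for each $a$, and $c>W^*$. The numbers $\epsilon_t\in(0,1)$ decrease to $0$ and satisfy $\sum_t\epsilon_t^c=\infty$.

Assumptions 1 and 2 hold throughout.

### 2.3 Convergence Guarantees

**Definition 2.1.** An *entry path* to $z\in\mathcal A$ is a possible finite execution of the algorithm, without experiments, from some state $(a_0,\mathbf 0)$ to $(a_T,m_T)=(z,\mathbf 1)$. Its *cost* is $\mathrm{Acc}+\mathrm{Tol}$. Here $\mathrm{Acc}$ is the sum of $u_i(a_t)$ over all acceptances, and $\mathrm{Tol}$ counts $\beta_1$ for each act of ignoring and $\beta_2$ for each act of tolerating. Let $\Phi(z)$ be the least cost of an entry path to $z$, and put $\mathcal A^\beta=\arg\min\Phi$.

The least cost is attained, because costs are sums of terms from a finite set of positive numbers.

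**Theorem 1.** *Under Assumptions 1 and 2, the law of $a_t$ converges to a law with support $\mathcal A^\beta$. Every $z\in\mathcal A^\beta$ satisfies*

$$W(z)\le\max\{1,1/\beta_2\}\,W^*.$$

*If $\beta_2\ge1$, then $\mathcal A^\beta=\mathcal A^*$.*

Call $(\beta_1,\beta_2)$ *safe* for a network if $\mathbb P[a_t\in\mathcal A^*]\to1$ for every system on it, whenever Assumptions 1 and 2 hold. The safe parameters are described by two definitions that involve only the graphs.

**Definition 2.2.** A *script* is a sequence $(R_t,J_t)_{t=1}^T$ of pairs of subsets of $V$, with $J_0:=V$ and $J_T=\emptyset$, such that

$$J_{t-1}\subseteq R_t\subseteq\Gamma(J_{t-1}),\qquad J_t\subseteq\{i:I(i)\cap R_t\ne\emptyset\}.\tag{1}$$

It is *obedient* if $R_t=\Gamma(J_{t-1})$ for all $t$. At time $t$, agent $i$ is *discontent* if $i\in J_t$, *accepts* if $i\in R_t\setminus J_t$, and is *idle* otherwise.

Every entry path has a script, in which $R_t$ is the set of agents that redraw and $J_t$ is the set left discontent. The agents that ignore their messages are those in $\Gamma(J_{t-1})\setminus R_t$.

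**Definition 2.3.** A *trail* in a script consists of agents $i_0,\dots,i_p$ and times

$$t_0=1,\qquad t_1,\dots,t_p\in[1,T],\qquad t_{p+1}=T+1,$$

not necessarily increasing, such that

1. $I(i_{l-1})\cap I(i_l)\cap R_{t_l}\ne\emptyset$ for $1\le l\le p$;
2. $i_l$ does not accept at any time in $[t_l,t_{l+1})$, for $0\le l\le p$.

*Leg* $l$ belongs to $i_l$ and *covers* the times in $[t_l,t_{l+1})$, a set that is empty if $t_{l+1}\le t_l$. The passage from leg $l-1$ to leg $l$ is a *handover* at time $t_l$. Leg $l$ is *charged* if $t_l<t_{l+1}$ and $i_l$ is idle at $t_l$. The *weight* of a trail is its number of charged legs.

The *index* $\nu$ of the network is the least weight of a trail in an obedient script, and is $\infty$ if there is no such trail.

Informally, a trail passes a bad payoff from agent to agent so that nobody has to accept it. Each charged leg needs one act of tolerating.

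**Theorem 2.** *For a network of index $\nu$ and payoffs in $(0,1]$, a pair of positive constants $(\beta_1,\beta_2)$ is safe if and only if*

$$\beta_1+\beta_2\ge1\qquad\text{and}\qquad\beta_2\ge1/\nu.\tag{2}$$

*If (2) holds, then $\mathcal A^\beta=\mathcal A^*$ for every system on the network. If it fails, put $\omega=\min\{\beta_1+\beta_2,\nu\beta_2\}<1$. Then for every $\delta>0$ there is a system on the network such that*

$$\mathbb P[a_t\in\mathcal A^*]\to0\qquad\text{and}\qquad W(z)\ge(1/\omega-\delta)W^*\quad\text{for all }z\in\mathcal A^\beta.$$

In particular, the ratio in Theorem 1 is sharp on every network of index $1$.

**Theorem 3.** *The index of a network has the following properties.*

1. *We have $\nu=1$ if and only if there are agents $j_0,\dots,j_p=i$ with $j_0\notin H(i)$ such that each set $I(j_{l-1})\cap I(j_l)$, $1\le l\le p$, contains an agent $k$ with $H(k)\not\subseteq H(i)$.*
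2. *If $\nu>1$, then $\mathcal G_c$ contains $(j,i)$ whenever $j\ne i$ and $\mathcal G_I$ has a directed path from $j$ to $i$.*
3. *If $H(k)\subseteq H(i)$ for every edge $(k,i)$ of $\mathcal G_I$, then $\nu=\infty$.*
4. *For every integer $n\ge1$, some network with $4n+1$ agents has $\nu=n$.*

Part 1 can be checked with one graph search per agent. Parts 2 and 3, with Theorem 2, give the following dichotomy.

**Corollary 2.4.** *Consider a network in which $\mathcal G_I$ is strongly connected. If $\mathcal G_c$ is complete, the safe parameters are those with $\beta_1+\beta_2\ge1$. If $\mathcal G_c$ lacks even one edge, they are those with $\beta_2\ge1$, exactly as with no communication.*

## 3 Perturbed Markov Chains

### 3.1 Stochastic Stability and Annealing

Let $P(\epsilon)$ be a family of stochastic matrices on a finite set. It is a *regular perturbation* of $P(0)$ if it is irreducible and aperiodic for small $\epsilon>0$, converges to $P(0)$, and has each nonzero entry asymptotic to a positive multiple of some power $\epsilon^{r(x,y)}$.

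The *resistance* of a path is the sum of $r$ along it. Write $\rho(E,E')$ for the least resistance of a path from $E$ to $E'$. The *stochastic potential* of a recurrence class $E$ of $P(0)$ is the least total $\rho$-weight of a spanning tree on the recurrence classes directed toward $E$.

**Theorem 4** ([7, Theorem 4]). *The stationary law of a regular perturbation converges, as $\epsilon\to0$, to a law $\mu(0)$. Its support is the union of the recurrence classes of least stochastic potential.*

**Theorem 5** ([3, Theorem 3]; [1, Theorem 5]). *Suppose in addition that the recurrence classes of $P(0)$ are aperiodic, and that each entry of $P(\epsilon)$ is a finite linear combination of nonnegative real powers of $\epsilon$. Let $\kappa=\min_E\max_x\rho(x,E)$, where $E$ ranges over the recurrence classes. If $\epsilon_t\downarrow0$ and $\sum_t\epsilon_t^\kappa=\infty$, then the law of the chain with transition matrices $P(\epsilon_t)$ converges to $\mu(0)$.*

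Theorem 5 is a general result and does not depend on the faulty resistance calculation.

### 3.2 The Limit of the Algorithm

Put $\underline u_i(b)=\min\{u_i(a):a_i=b\}$.

**Lemma 3.1.** *For every $z\in\mathcal A$,*

$$\sum_i\min\{u_i(z),\ \beta_2+\underline u_i(z_i)\}\le\Phi(z)\le W(z).\tag{3}$$

*An entry path to $z$ with $\mathrm{Tol}=0$ costs at least $W(z)$.*

*Proof.* All agents can accept $z$ in one step from $(z,\mathbf 0)$, which gives the upper bound.

In any entry path, agent $i$ accepts at least once. After its last acceptance it stays content and plays $z_i$. Either that acceptance cost $u_i(z)$, or it cost at least $\underline u_i(z_i)$ and the agent later tolerated a change. Summing over $i$ proves both remaining claims. ∎

Now let $P(\epsilon)$ be the transition matrix of the algorithm with $\epsilon_t\equiv\epsilon$, and put $D^0=\mathcal A\times\{\mathbf 0\}$. Identify $z\in\mathcal A$ with the state $(z,\mathbf 1)$. The next lemma is essentially contained in [1]; we include its proof.

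**Lemma 3.2.** *The family $P(\epsilon)$ is a regular perturbation. The recurrence classes of $P(0)$ are $D^0$ and the singletons $\{z\}$, and they are aperiodic. Moreover, $\rho(x,D^0)\le c$ for every state $x$, and for $z\ne z'$,*

$$\rho(z,D^0)=c,\qquad\rho(z,z')>c,\qquad\min\{c,\Phi(z)\}\le\rho(D^0,z)\le\Phi(z).$$

*Proof.* Each transition probability is a finite sum of products of positive constants and factors $\epsilon^b$ or $1-\epsilon^b$ with $b>0$. Its resistance is therefore the least total exponent of the events that realize it.

Under $P(0)$, every $z$ is absorbing and discontent agents remain discontent. By Assumption 1, $D^0$ is a closed, communicating and aperiodic class.

Consider a state with joint action $a$ and discontent set $J\ne\emptyset,V$. Some edge $(k,i)$ of $\mathcal G_c(a)\cup\mathcal G_I(a)$ leaves $J$. If it is a communication edge, $i$ becomes discontent at the next step. Otherwise, let $k$ move, possibly in several steps, to an action that changes $u_i$, while the other members of $J$ repeat their actions. Then $i$ becomes discontent unless some other content agent does so first. In both cases $J$ grows at zero resistance. Hence all such states lead to $D^0$ under $P(0)$.

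Leaving $z$ requires an experiment, and the experimenter can become discontent at no further cost. So $\rho(z,D^0)=c$. To reach $z'$, the experimenter must also tolerate or accept, so $\rho(z,z')>c$. An execution from $D^0$ to $z$ either contains an experiment or is an entry path, which gives the bounds on $\rho(D^0,z)$.

Finally, for $0<\epsilon<1$ every state leads to $D^0$, and $(a,\mathbf 0)$ leads in one step to $(a,m)$ for every $m$. Thus $P(\epsilon)$ is irreducible and aperiodic. ∎

*Proof of Theorem 1.* Let $\Phi^*=\min\Phi$, so that $\Phi^*\le W^*<c$. By Lemma 3.2, $\rho(D^0,z)\ge\Phi^*$, with equality exactly when $z\in\mathcal A^\beta$.

A tree rooted at $z$ has weight at least $(|\mathcal A|-1)c+\Phi^*$. Equality forces every other $z'$ to point to $D^0$. It then forces $D^0$ to point to $z$, and hence $z\in\mathcal A^\beta$. Conversely, for $z\in\mathcal A^\beta$ this tree attains the bound. A tree rooted at $D^0$ has weight at least $|\mathcal A|c$, which is larger.

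By Theorem 4, $\mu(0)$ has support $\mathcal A^\beta\times\{\mathbf 1\}$. Theorem 5 applies because $\kappa\le c$. Since $u_i\le1$, inequality (3) gives

$$\min\{1,\beta_2\}\,W\le\Phi\le W,$$

and the other assertions follow. ∎

## 4 Analysis of the Algorithm on a Network

Three observations about trails will be used repeatedly.

**(L1)** A discontent agent stays discontent until it accepts. So if leg $l$ covers $t$, then either $i_l\in J_t$, or the leg is charged and $i_l$ is idle throughout $[t_l,t]$. Since $J_T=\emptyset$, the last leg is charged. In particular, $\nu\ge1$.

**(L2)** For each $t\in[1,T]$, the last leg with $t_l\le t$ covers $t$, and all later handovers occur after time $t$.

**(L3)** Nobody is idle at time $1$, because $R_1=V$. So if leg $l$ is charged, then $l\ge1$ and some $k\in I(i_l)\setminus\{i_l\}$ lies in $R_{t_l}$. If the script is obedient, $J_{t_l-1}$ meets $H(k)$ and does not meet $H(i_l)$.

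### 4.1 Splicing an Entry Path

Under (2), an entry path may still cost less than the welfare of its endpoint. We show that it cannot cost less than $W^*$, by assembling other joint actions from its history.

**Lemma 4.1.** *Suppose that (2) holds. For a system on the network, let $\Delta=1-\min_{i,a}u_i(a)<1$. Every entry path satisfies*

$$W^*\le\mathrm{Acc}+\Delta\cdot\mathrm{Tol}.$$

*Proof.* Choose a finite integer $n\le\nu$ with $n\beta_2\ge1$. Let $(R_t,J_t)$ be the script of the path. Enlarging each $R_t$ to $\Gamma(J_{t-1})$ preserves (1) and gives an obedient script.

*A distance.* In the obedient script, define a *partial trail* as in Definition 2.3, but allow the final time $t_{p+1}$ to be any element of $[1,T+1]$. Let $d(i,t)$ be the least weight of a partial trail with $i_p=i$ and $t_{p+1}=t$, or $\infty$ if there is none. Then:

- (a) $d(i,1)=0$, $d(i,T+1)\ge n$, and $d(i,\cdot)$ is nondecreasing.
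- (b) If $k\in I(i)\cap R_t$, then $d(i,t)=d(k,t)$.
- (c) If $i\in J_t$, then $d(i,t+1)=d(i,t)$.
- (d) If $i$ is idle throughout $[s,e]$ in the obedient script, then $d(i,e+1)\le d(i,s)+1$.

For (a), use a single empty leg, the definition of $\nu$, and the fact that lowering the final time cannot increase the weight. For (b), append an empty leg with a handover at time $t$, in either direction. For (c) and (d), raise the final time. This adds at most one charge. In (c) it adds none, since a leg that becomes nonempty then starts with its agent discontent.

*The spliced actions.* For each level $h\in\{1,\dots,n\}$, put

$$\sigma_i^h=\max\{t:d(i,t)<h\}\in[1,T],\qquad v_i^h=(a_{\sigma_i^h})_i.$$

We claim that $v^h$ agrees with $a_{\sigma_i^h}$ on $I(i)$. If they differ at $k\in I(i)$, then $k\in R_t$ for some $t$ with

$$\min\{\sigma_i^h,\sigma_k^h\}<t\le\max\{\sigma_i^h,\sigma_k^h\}.$$

Exactly one of $d(i,t)$ and $d(k,t)$ is then less than $h$, contrary to (b). This proves the claim, and so

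$$nW^*\le\sum_{h=1}^nW(v^h)=\sum_i\sum_{h=1}^nu_i(a_{\sigma_i^h}).\tag{4}$$

*The accounting.* By (c), agent $i$ is content at each time $\sigma_i^h$. Partition its content times in the original path into *spells* $[s,e]$, each consisting of an acceptance at $s$ and the maximal run of idle times after it. During a spell the agent pays $u_i(a_s)+\tau$, where $\tau$ is its cost of ignoring and tolerating in that spell.

Let $q$ count the levels $h$ for which $\sigma_i^h\in[s,e]$ and $u_i(a_{\sigma_i^h})\ne u_i(a_s)$. We show that $q\le n\tau$.

1. If the agent's payoff is constant on the spell, then $q=0$.
2. If the payoff changes and the agent ignores its messages at some time in the spell, then $\tau\ge\beta_1+\beta_2\ge1$. Hence $q\le n\le n\tau$.
3. Otherwise $\tau\ge\beta_2$, and the agent is idle on $[s+1,e]$ in the obedient script as well. Each level counted by $q$ satisfies $d(i,s+1)<h\le d(i,e+1)$. By (d), $q\le1\le n\beta_2\le n\tau$.

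The terms of (4) that fall in this spell therefore sum to at most

$$nu_i(a_s)+\Delta q\le n\bigl(u_i(a_s)+\Delta\tau\bigr).$$

Sum over spells and agents, and divide by $n$. ∎

### 4.2 Turning a Trail into a Counterexample

**Lemma 4.2.** *Suppose that a script has a trail of weight $w$, and put $b=\sum_t|\Gamma(J_{t-1})\setminus R_t|$. If $b\beta_1+w\beta_2<\theta<1$, then for all sufficiently small $\eta>0$ there is a system on the network with*

$$W^*\le\theta+(N-1)\eta<1-(N+1)\eta\le W(z)\qquad\text{for all }z\in\mathcal A^\beta.$$

*Proof.* Take $\eta$ small enough that the middle inequality holds and $b\beta_1+w\beta_2+NT\eta<\theta$. Give every agent the action set $\{1,\dots,T\}\cup\{\star,\circ\}$, with unrestricted moves. Define reference joint actions by

$$(a_t)_k=\max\{s\le t:k\in R_s\},\qquad1\le t\le T.$$

The *view* of agent $i$ at a joint action is the restriction of that action to $I(i)$.

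*The payoffs.* Call $(i,t)$ *marked* if some charged leg $l$ has $i_l=i$ and $t_l\le t$, with $i$ idle throughout $[t_l,t]$. Put

$$g_i(t)=\begin{cases}1&\text{if }i\in J_t,\\1-\eta&\text{if }(i,t)\text{ is marked},\\\eta&\text{otherwise.}\end{cases}$$

This value depends only on the view of $i$ at $a_t$. Indeed, the views at times $s<s'$ coincide exactly when $I(i)\cap R_t=\emptyset$ for all $t\in(s,s']$. At such a time $t$, (1) shows that $i$ is idle and $i\notin J_{t-1}$. No leg of $i$ starts at $t$, so $g_i(t)=g_i(t-1)$.

We may therefore define

$$u_i(a)=\begin{cases}
g_i(t)&\text{if the view of }i\text{ equals its view at }a_t,\\
\theta&\text{if the view is all }\star\text{ and }i=i_0,\\
\eta&\text{if the view is all }\star\text{ and }i\ne i_0,\\
1-(j+1)\eta&\text{if the view has exactly }j\ge1\text{ entries }\circ,\\
1&\text{otherwise.}
\end{cases}$$

Only the actions of $I(i)$ affect $u_i$. Switching any one of them to or from $\circ$ always changes $u_i$. Hence $\mathcal G_I(a)=\mathcal G_I$ for every $a$. The all-$\star$ joint action shows that $W^*\le\theta+(N-1)\eta$.

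*A cheap entry path.* Execute the script with the reference actions. Every acceptance costs $\eta$, and ignoring costs $b\beta_1$ in total. An agent in $J_t\setminus R_t$ sees its payoff rise to $1$, so it can become discontent at no cost.

A marked agent stays marked while it is idle. So an idle agent's payoff changes only at the start of a charged leg, and at most $w$ acts of tolerating are needed. Consequently

$$\Phi(a_T)\le NT\eta+b\beta_1+w\beta_2<\theta.$$

On the other hand, $\underline u_{i_0}(\star)=\theta$, so (3) gives $\Phi(z)\ge\theta$ whenever $z_{i_0}=\star$. Every $z\in\mathcal A^\beta$ therefore has $z_{i_0}\ne\star$.

*The selected actions are expensive.* Suppose that $z_{i_0}\ne\star$ and $W(z)<1-(N+1)\eta$. Then the view of each agent $i$ at $z$ is either all $\star$, or equal to its view at some $a_{\sigma_i}$ with $g_i(\sigma_i)=\eta$. The second alternative holds for $i_0$. Consecutive agents of the trail share a coordinate, so it holds along the whole trail.

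We show by induction that $\sigma_{i_l}\ge t_l$, which is clear for $l=0$. By (L1), $g_{i_l}(t)\ne\eta$ on $[t_l,t_{l+1})$. Thus

$$\sigma_{i_l}\ge t_l\quad\Longrightarrow\quad\sigma_{i_l}\ge t_{l+1}.\tag{5}$$

For $l<p$, choose $k\in I(i_l)\cap I(i_{l+1})\cap R_{t_{l+1}}$. Then

$$\sigma_{i_{l+1}}\ge(a_{\sigma_{i_{l+1}}})_k=z_k=(a_{\sigma_{i_l}})_k\ge t_{l+1},$$

which completes the induction. For $l=p$, (5) gives $\sigma_{i_p}\ge T+1$, a contradiction. ∎

### 4.3 Proof of Theorem 2

Suppose that (2) holds. By Lemma 4.1, every entry path costs at least $W^*+(1-\Delta)\mathrm{Tol}$. Together with (3), this gives $\Phi=W^*$ on $\mathcal A^*$.

An entry path to $z\notin\mathcal A^*$ costs more than $W^*$. This follows from the same bound if $\mathrm{Tol}>0$, and from Lemma 3.1 if $\mathrm{Tol}=0$. Hence $\mathcal A^\beta=\mathcal A^*$, and Theorem 1 gives safety.

If $\nu\beta_2<1$, Lemma 4.2 applies to an obedient script with $b=0$ and $w=\nu$.

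If $\beta_1+\beta_2<1$, take an edge $(k,i)$ of $\mathcal G_I$ and the script

$$R_1=V,\qquad J_1=\{k\},\qquad R_2=\Gamma(\{k\})\setminus\{i\},\qquad J_2=\emptyset.$$

The agents $k,i$ and times $1,2,3$ form a trail, so Lemma 4.2 applies with $b\le1$ and $w=1$.

Thus, when (2) fails, every $\theta\in(\omega,1)$ is allowed in Lemma 4.2. The resulting systems have $\mathcal A^\beta\cap\mathcal A^*=\emptyset$, so $\mathbb P[a_t\in\mathcal A^*]\to0$ by Theorem 1. Taking $\theta$ close to $\omega$ and then $\eta$ small gives the stated ratio. ∎

### 4.4 Proof of Theorem 3

*Part 1.* Given such agents, take the obedient script with $T=2$ and $J_1=V\setminus H(i)$. It has $R_2=\{k:H(k)\not\subseteq H(i)\}$. The agents $j_0,\dots,j_p$, with all handovers at time $2$, form a trail of weight $1$.

Conversely, take a trail of weight $1$ in an obedient script. Let $i=i_p$, and let $\tau$ be the last time at which $i$ accepts. Then $\tau<t_p$, and $i$ is idle on $(\tau,T]$. For $t$ in this interval, $J_{t-1}$ is disjoint from $H(i)$, so every $k\in R_t$ has $H(k)\not\subseteq H(i)$.

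The last leg covering $\tau$ is not the final leg, so it is uncharged. Its agent therefore lies in $J_\tau$, and hence outside $H(i)$. By (L2), the trail from that leg onward supplies the required agents.

*Part 2.* Let $k_p\to\dots\to k_0=i$ be a path in $\mathcal G_I$. We show that $k_p\in H(i)$ by induction on $p$, simultaneously for all $i$. The case $p=0$ is trivial.

If $H(k_s)\subseteq H(i)$ for some $s\ge1$, induction gives $k_p\in H(k_s)\subseteq H(i)$. Otherwise each $k_s\in I(k_s)\cap I(k_{s-1})$ has $H(k_s)\not\subseteq H(i)$. Since $\nu>1$, part 1 then forces $k_p\in H(i)$.

*Part 3.* By (L3), no leg in an obedient script can be charged. By (L1), such a script has no trail.

*Part 4.* Put $L=2n-1$. The agents are $f_0,\dots,f_L$, *levers* $k_1,\dots,k_L$, and two more agents $x,y$. The interaction edges are $(k_j,f_{j-1})$ and $(k_j,f_j)$ for $1\le j\le L$. Call the $n-1$ agents $f_2,f_4,\dots,f_{L-1}$ *relays*. Define $\mathcal G_c$ by the following table.

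| Agent $i$ | $H(i)$ |
|---|---|
| $k_j$, $j$ odd | $\{k_j,y\}$ |
| $k_j$, $j$ even | $\{k_j,x\}$ |
| a relay | $V\setminus\{f_0,x\}$ |
| $f_L$ | $V\setminus\{f_0,y\}$ |
| any other agent | $V$ |

Both $x$ and $y$ hear everybody, and everybody hears at least one of them. So $\mathcal G_c$ is strongly connected.

*Upper bound.* Take the obedient script with $J_1=\{f_0,x\}$, $J_2=\{f_0,y\}$ and $J_3=\emptyset$. At time $2$, everybody redraws except the odd levers and the relays. At time $3$, everybody redraws except the even levers and $f_L$.

The agents $f_0,\dots,f_L$ form a trail, with $t_j=3$ for odd $j$ and $t_j=2$ for even $j$, where $1\le j\le L$. Its charged legs belong to the relays and to $f_L$. Hence $\nu\le n$.

*Lower bound.* Consider any trail in an obedient script. By (L3), only the relays and $f_L$ can have charged legs. A handover between distinct agents takes place within some set $\{f_{j-1},k_j,f_j\}$, at a time when $k_j$ redraws. Since the last leg is charged, $x$ and $y$ are not on the trail.

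Call $t\in[1,T+1]$ an *X-time* if $J_{t-1}\subseteq\{f_0,x\}$, and a *Y-time* if $J_{t-1}\subseteq\{f_0,y\}$. Time $1$ is neither, and $T+1$ is both. The table shows that:

- odd levers do not redraw at X-times, and relays are idle only at X-times;
- even levers do not redraw at Y-times, and $f_L$ is idle only at Y-times.

Let $\tau$ be the last time that is not a Y-time. Let $r$ be the last time in $[1,\tau]$ that is not an X-time. Among times after $r$, odd levers redraw only in $(\tau,T]$ and even levers only in $(r,\tau]$. Also $J_t\subseteq\{f_0,x,y\}$ for all $t\ge r$. By (L1):

> (∗) A leg covering a time $t\ge r$ either belongs to $f_0$, or is charged and has its agent idle at $t$.

First, the last leg covering $r$ belongs to $f_0$. Otherwise, since $r$ is not an X-time, (∗) assigns it to $f_L$. Starting with that leg, take the first leg that ends after $\tau$; it covers $\tau$. Any handovers in between occur in $(r,\tau]$, when the odd lever $k_L$ does not redraw. So this leg also belongs to $f_L$. That contradicts (∗), because $\tau$ is not a Y-time.

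Second, the trail ends at $f_L$. Let $s\ge r$ be the last time that is not an X-time. By (∗), the last leg covering $s$ belongs to $f_0$ or $f_L$. No odd lever redraws after $s$, so the trail stays with that agent. The final leg is charged, so the agent is $f_L$.

The trail therefore travels from $f_0$ to $f_L$ using only handovers after time $r$. Fix a relay $f_j$, and consider the first entry of this part of the trail into

$$\{k_{j+1},f_{j+1},\dots,k_L,f_L\}.$$

It comes from $f_j$ through the odd lever $k_{j+1}$, and so occurs after $\tau$. The run of consecutive legs of $f_j$ just before it began with a handover through the even lever $k_j$, at a time no later than $\tau$. Hence some leg of $f_j$ covers $\tau$, and by (∗) that leg is charged.

Each of the $n-1$ relays has a charged leg, and so does $f_L$. Thus $\nu\ge n$. ∎

## 5 Examples and Conclusions

Table 1 gives a prisoner's dilemma in cost form. Its interaction graph is complete at every joint action, and its unique welfare minimizer is $(C,C)$, with $W^*=0.9$. Take $\mathcal G_c$ empty. Use $c=1.1$ and $\beta_1=\beta_2=0.5$, the values in the ten-agent experiments of [1], and any schedule satisfying Assumption 2.

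*Table 1: Payoffs $(u_1,u_2)$. Agent 1 chooses the row.*

| | $C$ | $D$ |
|---|---|---|
| $C$ | $(0.2,\ 0.7)$ | $(1,\ 0.1)$ |
| $D$ | $(0.1,\ 1)$ | $(0.9,\ 0.9)$ |

Agent 1 can accept at $(C,C)$ while agent 2 remains discontent. Agent 2 can then switch to $D$ and accept, while agent 1 tolerates the change. This gives

$$\Phi(C,D)\le0.2+0.1+0.5=0.8.$$

The lower bounds in (3) at $(C,C)$, $(D,C)$ and $(D,D)$ are $0.9$, $1.1$ and $1.2$. Hence $\mathbb P[a_t=(C,D)]\to1$, although all hypotheses of [1, Theorem 1] hold. The step that fails in [1] is equation (12), which equates $\rho(D^0,z)$ with $W(z)$.

The ten-agent experiments of [1] could not reveal this effect, because there one joint action minimizes every $u_i$ at once. For such payoffs, the $i$th term in (3) is at least $\min u_i$, with equality only if $u_i(z)=\min u_i$. So $\mathcal A^\beta=\mathcal A^*$ for all positive $\beta_1,\beta_2$.

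The results also bear on the design of small communication networks. Suppose that $\mathcal G_I$ is the path $1\to2\to\dots\to N$, as for a row of wind turbines. The single link $(N,1)$ makes the union strongly connected, and it suffices when $\beta_2\ge1$. If $\beta_2<1$, Theorems 2 and 3 show that safety requires all $N(N-1)/2$ downstream links, however large $\beta_1$ is.

Three questions remain. We have no efficient way to compute $\nu$ when it exceeds $1$. For $1<\nu<\infty$ and unsafe parameters, our bounds place the worst welfare ratio between $1/\omega$ and $1/\beta_2$ without determining it. Finally, for action-dependent graphs we have proved the sufficient condition $\beta_2\ge1$, but not an exact criterion for each family of graphs.
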